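# A SHORT CONVERGENCE PROOF FOR THE SELF-ORGANIZING MINIMUM SPANNING CIRCLE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Datta's self-organizing model, a weight vector repeatedly moves a fraction $\alpha(t)$ of the way to the farthest point of a finite set. The theorem of Datta and Parui says that, in the plane, the weight vector converges to the center of the minimum spanning circle if the fractions decrease to zero and have an infinite sum. We prove this in a few lines from one fact: the farthest point is at least as close to the center as it is to the weight vector. The proof holds in every dimension and for every starting point, and the fractions need not be monotone. It needs no case analysis, no geometric characterization of the center and no preliminary bound on the trajectory. The closest earlier argument is that of Goodwin and Lewis, and we state exactly how the two are related.

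*Keywords*: Minimum spanning circle; one-center; self-organization; farthest point; convergence.

## 1. Introduction

The *minimum spanning circle* (MSC) of a finite planar set is the circle of least radius that encloses the set. Its center is the best site for a facility when what matters is the distance to the remotest user. The problem goes back to Sylvester.[12] Megiddo[9] solved it in linear time, and Welzl[13] gave a randomized method with linear expected time.

Datta[4] proposed a neural network that approaches the center by moving a weight vector toward whichever input point is currently farthest from it. Datta and Parui[5] stated the convergence theorem for all learning rates in $(0,1)$ that decrease to zero and have an infinite sum. Their argument treats one, two, three and more than three points in turn, using the farthest point Voronoi diagram. In the last case it locates the limit while taking its existence for granted. They left higher dimensions as a conjecture.

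The same iteration has been studied in optimization. Bădoiu and Clarkson[2] analyzed harmonic step sizes, using a lemma on how the contact points surround the center. Arnaudon and Nielsen[1] proved convergence on Riemannian manifolds for square-summable step lengths, using a quadratic growth lemma. Lewis, López-Acedo and Nicolae[8] treated constant step lengths in Hadamard spaces. The iteration is also a subgradient method, so the full theorem, in any finite dimension, can be deduced from the classical theory of such methods.[11] On that route one checks that the trajectory is bounded and the center unique, and the remaining work is done by a general convergence theorem.

The simplest earlier analysis known to us is due to Goodwin and Lewis.[7] It consists of a one-step inequality, an induction bounding the trajectory, and a weighted telescoping sum. It estimates the best radius found so far, for one particular learning rate and a start at an input point, and so it does not itself give the theorem of Datta and Parui.

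We use a weaker one-step inequality, whose error term does not depend on the trajectory. The bounding induction and the weighted sum are then unnecessary, and all admissible learning rates and starting points are covered together. The contribution is this shortening, and the ingredients have precedents. The two distance comparisons in Eq. (5) below occur in an auxiliary step of Ref. 1. Giliberti, Hajiaghayi and Monemizadeh (Ref. 6, Lemma 4.2) use comparisons of the same kind, with step sizes $2/(i+1)$, to count center updates. Expanding a square and bounding its cross term is the pattern of Blackwell's approachability proof.[3] Lemma 1 is a standard fact on recursive inequalities,[10] which we prove in full.

Section 2 fixes the notation, and Sec. 3 contains the whole proof. Sections 4 and 5 give some by-products on which that proof does not depend.

## 2. The MSC Algorithm

Let $S=\{P_1,\dots,P_n\}$ be a nonempty set of distinct points in $\mathbb{R}^d$. Put

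$$R(Z)=\max_j\|P_j-Z\|,\qquad r=\min_Z R(Z). \tag{1}$$

The minimum is attained because $R$ is continuous and tends to infinity with $\|Z\|$. Let $C$ be any point with $R(C)=r$. For $d=2$, these are the center and radius of the MSC. We do not assume that $C$ is unique.

The learning rate is any sequence with

$$0\le\alpha(t)\le 1,\qquad \alpha(t)\to0,\qquad \sum_{t=0}^{\infty}\alpha(t)=\infty. \tag{2}$$

Every learning rate allowed in Ref. 5 satisfies these conditions.

**Algorithm MSC**

**Step 1.** Take any $W(0)\in\mathbb{R}^d$ and put $t=0$.

**Step 2.** Select a *winner* $X(t)\in S$ farthest from $W(t)$, breaking ties in any way.

**Step 3.** Put

$$W(t+1)=[1-\alpha(t)]\,W(t)+\alpha(t)\,X(t). \tag{3}$$

**Step 4.** Increase $t$ by one and return to Step 2.

As in Ref. 5, convergence refers to the infinite sequence produced when no stopping test is applied.

## 3. Analysis and Convergence of the Algorithm

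Our goal is the following statement.

**Theorem.** *Under conditions (2), $W(t)\to C$ for every starting point and every choice of winners.*

We need one lemma on the learning rate and one on a single update.

**Lemma 1.** *Let $b$ be a real number. If a real sequence satisfies $u(t+1)\le[1-\alpha(t)]u(t)+\alpha(t)b$ for all $t\ge T$, then $\limsup u(t)\le b$.*

**Proof.** The hypothesis reads $u(t+1)-b\le[1-\alpha(t)][u(t)-b]$. Since $0\le1-\alpha\le e^{-\alpha}$, iterating gives

$$u(t)-b\le|u(T)-b|\,e^{-\alpha(T)-\cdots-\alpha(t-1)}\longrightarrow0. \qquad\square$$

**Lemma 2.** *For every $t$,*

$$\|W(t+1)-C\|^2\le[1-\alpha(t)]\,\|W(t)-C\|^2+\alpha(t)^2r^2. \tag{4}$$

**Proof.** Take $C$ as the origin and write $W,X,\alpha$ for $W(t),X(t),\alpha(t)$. By Eq. (1) and the choice of the winner,

$$\|X\|\le r\le R(W)=\|X-W\|. \tag{5}$$

Squaring the two ends gives $2\,W\cdot X\le\|W\|^2$. Therefore

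$$\begin{aligned}\|W(t+1)\|^2&=(1-\alpha)^2\|W\|^2+2\alpha(1-\alpha)\,W\cdot X+\alpha^2\|X\|^2\\ &\le(1-\alpha)\|W\|^2+\alpha^2r^2. \qquad\square\end{aligned}$$

**Proof of the Theorem.** Let $b>0$. For all large $t$ we have $\alpha(t)r^2\le b$, so Lemmas 2 and 1 give $\limsup\|W(t)-C\|^2\le b$. As $b$ is arbitrary, $W(t)\to C$. $\square$

The proof is now complete. It applies to every minimizer $C$, and a sequence has only one limit, so it also shows that the center is unique. The computed radius converges as well, because

$$r\le R(W(t))\le r+\|W(t)-C\|. \tag{6}$$

Datta and Parui describe the planar limit case by case. Their cases are properties of the point $C$ alone, and we recover them for completeness.

**Corollary.** *Let $d=2$, assume (2), and let $W^*=\lim W(t)$.*

(a) *If the only input points on the MSC are $P_i$ and $P_j$, possibly with $i=j$, then $W^*=\frac12(P_i+P_j)$.*

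(b) *If three distinct input points lie on the MSC, then $W^*$ is the common vertex of their farthest point Voronoi polygons.*

**Proof.** By the Theorem, $W^*=C$. In case (b), each of the three points is a farthest point from $C$, which is what it means for $C$ to be that vertex.

In case (a), take $C=0$ and let $M=\frac12(P_i+P_j)$. Then $P_i\cdot M=P_j\cdot M=\|M\|^2$, so both points are at squared distance $r^2-(2s-s^2)\|M\|^2$ from $sM$. For small $s>0$, all other input points are at distance less than $r$ from $sM$. Thus $M\ne0$ would give $R(sM)<r$, which is impossible. $\square$

The case $i=j$ forces $r=0$, that is, $n=1$. In particular, the limit is $P_1$ for $n=1$ and $\frac12(P_1+P_2)$ for $n=2$.

**Remark.** With $D(t)=\|W(t)-C\|^2$ and $R=R(W(t))$, inequality (2) of Goodwin and Lewis[7] reads

$$D(t+1)\le(1-\alpha)D(t)-\alpha(R^2-r^2)+\alpha^2R^2 .$$

Their bounding induction serves to control the last term. Adding the nonnegative quantity $\alpha(1-\alpha)(R^2-r^2)$ to the right side removes $R$ altogether and gives Eq. (4). Lemma 2 is thus a short step from their inequality. The quantity given up is what yields their $O(1/t)$ estimate for the best radius, and convergence does not need it.

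## 4. Computational Cost

The network of Datta and Parui performs one cycle in a time independent of $n$. Lemma 2 gives a bound on the number of cycles that is independent of $n$ too.

**Proposition 1.** *Assume (2) and $W(0)\in S$. Define $u(0)=1$ and $u(t+1)=[1-\alpha(t)]u(t)+\alpha(t)^2$. Then*

$$\|W(t)-C\|^2\le r^2u(t)\quad\text{and}\quad u(t)\to0 .$$

*If $\alpha(t)=2/(t+4)$, then $u(t)\le4/(t+4)$.*

**Proof.** The first inequality holds at $t=0$ and is preserved by Eq. (4). Lemma 1 applies to $u$ with every $b>0$, so $u(t)\to0$. The last claim holds at $t=0$, and by induction

$$u(t+1)\le\frac{4(t+2)}{(t+4)^2}+\frac{4}{(t+4)^2}=\frac{4(t+3)}{(t+4)^2}\le\frac4{t+5}. \qquad\square$$

The sequence $u(t)$ depends only on the learning rate. For $\alpha(t)=2/(t+4)$ and $W(0)\in S$, Eq. (6) shows that $\lceil4/\delta^2\rceil$ cycles give a radius of at most $(1+\delta)r$. This is the order obtained by Bădoiu and Clarkson,[2] whose constant is better.

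## 5. Applications

### 5.1. *Choice of the learning rate*

For learning rates in $[0,1)$, the two limiting conditions in (2) are necessary as well as sufficient.

**Proposition 2.** *Let $n\ge2$ and $0\le\alpha(t)<1$. If $W(t)\to C$ from every starting point, then $\alpha(t)\to0$ and $\sum\alpha(t)=\infty$.*

**Proof.** We have $r>0$ and $\|W(t+1)-W(t)\|\ge\alpha(t)r$, so $\alpha(t)\to0$. With $C=0$, Eq. (3) and the triangle inequality give

$$\|W(t+1)\|+r\ge[1-\alpha(t)]\,(\|W(t)\|+r).$$

If $\sum\alpha(t)$ were finite, then $p=\prod_t[1-\alpha(t)]$ would be positive, and $\|W(t)\|\ge p\|W(0)\|-r$ for all $t$. Convergence to $C$ would then fail whenever $\|W(0)\|>r/p$. $\square$

### 5.2. *Infinite inputs and inexact winners*

Now let $S$ be a nonempty bounded subset of a real Hilbert space, and read Eq. (1) with a supremum and an infimum. Farthest points may not exist. Since $R(W(t))\ge r$, one can still choose $X(t)\in S$ so that

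$$\liminf_{t\to\infty}\|X(t)-W(t)\|\ge r. \tag{7}$$

The existence and uniqueness of the center in this setting are classical, but the iteration proves them along with its own convergence.

**Proposition 3.** *Under conditions (2) and (7), the sequence defined by Eq. (3) converges in norm, and its limit is the unique minimizer of $R$.*

**Proof.** For any point $Z$, expanding the squares gives

$$\|W(t+1)-Z\|^2=(1-\alpha)\|W-Z\|^2+\alpha\left[\|X-Z\|^2-(1-\alpha)\|X-W\|^2\right].$$

The upper limit of the bracket is at most $R(Z)^2-r^2$. Lemma 1 therefore applies with every larger $b$, and

$$\limsup_{t\to\infty}\|W(t)-Z\|^2\le R(Z)^2-r^2 .$$

The right side can be made arbitrarily small by the choice of $Z$, so $W(t)$ is a Cauchy sequence. Its limit satisfies $\|W^*-Z\|^2\le R(Z)^2-r^2$ for all $Z$. Hence any sequence $Z_k$ with $R(Z_k)\to r$ tends to $W^*$. Since $R$ is 1-Lipschitz, $R(W^*)=r$. The same inequality shows that every minimizer equals $W^*$. $\square$

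## 6. Conclusions

The theorem of Datta and Parui follows from the definition of the minimum radius: the winner is within distance $r$ of the center and at distance at least $r$ from the weight vector. One expansion of a square turns this into the scalar recursion (4), and conditions (2) drive that recursion to zero. Neither the number of points, nor their arrangement, nor the dimension enters the argument.

## References

1. M. Arnaudon and F. Nielsen, "On approximating the Riemannian 1-center," *Comput. Geom.* **46** (2013) 93–104.
2. M. Bădoiu and K. L. Clarkson, "Smaller core-sets for balls," *Proc. 14th Ann. ACM-SIAM Symp. Discrete Algorithms*, 2003, pp. 801–802.
3. D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.* **6** (1956) 1–8.
4. A. Datta, "Computing minimum spanning circle by self-organization," *Neurocomputing* **13** (1996) 75–83.
5. A. Datta and S. K. Parui, "A neural network model for minimum spanning circle: its convergence, architecture design and applications," *Int. J. Pattern Recognition and Artificial Intelligence* **16**, 7 (2002) 797–815.
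6. J. Giliberti, M. Hajiaghayi and M. Monemizadeh, "Minimum enclosing balls in high dimensions: optimal approximation across models," arXiv:2612.12054, 2026.
7. A. Goodwin and A. S. Lewis, "Minimal enclosing balls via geodesics," arXiv:2603.15488, 2026.
8. A. S. Lewis, G. López-Acedo and A. Nicolae, "Horoballs and the subgradient method," arXiv:2403.15749, 2024.
9. N. Megiddo, "Linear-time algorithms for linear programming in $R^3$ and related problems," *SIAM J. Comput.* **12** (1983) 759–776.
10. B. T. Polyak, *Introduction to Optimization*, Optimization Software, NY, 1987, Chap. 2.
11. N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer-Verlag, 1985, Chap. 2.
12. J. J. Sylvester, "A question in the geometry of situation," *Quart. J. Math.* **1** (1857) 79.
13. E. Welzl, "Smallest enclosing disks (balls and ellipsoids)," *New Results and New Trends in Computer Science*, ed. H. Maurer, Lecture Notes in Computer Science, Vol. 555, 1991, pp. 359–370.
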